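# The rate of asymptotic nonexpansiveness of multivalued mappings with finitely many linear branches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly the sequence $\{k_n\}$ of a Bregman quasi-asymptotically nonexpansive multivalued mapping can tend to zero, when the Bregman function is the squared norm and the mapping has finitely many linear branches. If the norm is both 2-uniformly convex and 2-uniformly smooth and the branches are compact, we prove that the norms of their products of length $n$ are at most $1+C\theta^n$ with $\theta<1$. Thus $\{k_n\}$ can be taken geometric for such branches in Hilbert space. In contrast, for a certain 2-uniformly convex and uniformly smooth norm on $\mathbb R^{720}$, two branches can force $k_n$ above any prescribed null sequence on a set of upper density one. We also show that quasi-asymptotic nonexpansiveness is undecidable for rational matrices and the Euclidean norm.

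**Keywords:** Quasi-$\phi$-asymptotically nonexpansive multivalued mapping, rate of convergence, duality mapping, matrix products.

**2020 AMS Subject Classification:** 47H09, 47H04, 15A60, 46B20.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. Goebel and Kirk [5] introduced the mappings whose $n$-th iterates have Lipschitz constants $1+k_n$ with $k_n\to0$. To approximate their fixed points, Schu [14] studied the scheme
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n$$
under the stronger condition $\sum k_n<+\infty$.

Harbau and Ali [7] considered a pseudomonotone equilibrium problem together with Bregman quasi-asymptotically nonexpansive multivalued mappings $T_1,\dots,T_N$. Their hybrid step is
$$\begin{cases}C_{n+1}=\{p\in C_n: D_f(p,v_n)\le D_f(p,x_n)+\tau_n\},\\ \tau_n=(1-\alpha_n)\big(\sum_{i}\beta_{n,i}k_{n,i}\big)\sup_{q\in\Omega}D_f(q,x_n),\end{cases}\tag{1}$$
where $\Omega$ is the solution set. They require only $k_{n,i}\to0$, and this one sequence must control every selection from $T_i^nx$. Their Corollary 4.3 concerns $f=\|\cdot\|^2$ on a 2-uniformly convex and uniformly smooth space.

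The simplest multivalued mappings have the form
$$T_{\mathcal A}x=\{Ax:A\in\mathcal A\},\tag{2}$$
where $\mathcal A$ is a finite set of matrices. For a single matrix, the least possible $k_n$ decays geometrically in every norm (Remark 1). This suggests the following question.

*If the mapping (2) is quasi-asymptotically nonexpansive, is the summability of its least sequence $\{k_n\}$ automatic?*

Related rates have been studied in the theory of the joint spectral radius. Morris [10] proved that the lower approximations to that radius converge faster than any power of $1/n$. Protasov and Jungers [12], Morris [11], and Varney and Morris [15] found finite sets of matrices whose products are unbounded and grow at unusual rates. Here the products are bounded, and the issue is how fast the excess of their norms over $1$ disappears. To our knowledge this has not been considered.

We show that the answer depends on the norm. Geometric decay is automatic when both moduli of the norm have power type 2 (Theorem 3.4). In the class of spaces of [7, Corollary 4.3] there is no general rate, even for two matrices of a fixed size (Theorem 3.7). We also prove an undecidability result (Theorem 3.8) and obtain a further case of the normed finiteness property of Lagarias and Wang [9] (Theorem 4.2).

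## 2. Preliminaries

Throughout, $E$ is smooth, strictly convex and reflexive, and $J:E\to E^*$ is the normalized duality mapping. The Bregman distance of $\|\cdot\|^2$ is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

**Definition 2.1** A mapping $T:E\to2^E$ with $F(T)=\{p:p\in Tp\}\ne\emptyset$ is *quasi-$\phi$-asymptotically nonexpansive* if there are $k_n\ge0$ with $k_n\to0$ and
$$\phi(p,s)\le(1+k_n)\phi(p,x)\quad\text{for all }p\in F(T),\ x\in E,\ s\in T^nx,\ n\ge1.\tag{3}$$

For a nonempty finite set $\mathcal A$ of bounded linear operators, put $M_0=1$ and
$$M_n=\max\{\|A_n\cdots A_1\|:A_i\in\mathcal A\}.$$
The mapping $T_{\mathcal A}$ has closed graph and fixes $0$.

**Lemma 2.2** If $T=T_{\mathcal A}$ satisfies (3), then $k_n\ge M_n^2-1$ and $Tp=\{p\}$ for all $p\in F(T)$. Conversely, (3) holds with $k_n=\max\{M_n^2-1,0\}$ if $F(T)=\{0\}$, or if $E$ is a Hilbert space and $Tp=\{p\}$ for all $p\in F(T)$.

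**Proof.** For the first assertion take $p=0$, and then $x=p$, in (3). For the converse use $\phi(0,x)=\|x\|^2$ and, in Hilbert space, $\phi(p,wx)=\|w(p-x)\|^2$ for every product $w$. ■

**Lemma 2.3** [17] If $E$ is 2-uniformly convex and 2-uniformly smooth, there is $\kappa\ge1$ such that, for all $x,y\in E$ and $\xi\in E^*$,
$$\kappa^{-1}\|x-y\|\le\|Jx-Jy\|\le\kappa\|x-y\|,$$
$$\|Jx-\xi\|^2\le\kappa^2\big(\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2\big).$$

These follow from the inequality $\phi(x,y)\ge c\|x-y\|^2$ for 2-uniformly convex spaces, applied in $E$ and in $E^*$. The next fact is also standard.

**Lemma 2.4** If $P$ is a linear projection with $\|P\|\le1$, then $J(\operatorname{ran}P)=\operatorname{ran}P^*$.

**Proof.** If $z=Pz$, then $\langle z,P^*Jz\rangle=\|z\|^2$ and $\|P^*Jz\|\le\|z\|$, so $P^*Jz=Jz$. The same argument applies to $P^*$ and $J^{-1}$. ■

**Lemma 2.5** [8] There is a nonprincipal ultrafilter $\mathfrak p$ on $\mathbb N$ such that
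$$\lim_{n\to\mathfrak p}b_n=\lim_{k\to\mathfrak p}\lim_{n\to\mathfrak p}b_{k+n}$$
for every sequence $\{b_n\}$ in a compact Hausdorff space.

**Lemma 2.6** [13] Let $\psi$ be the square of a norm on a finite-dimensional space, and let $\psi^*$ be its Fenchel conjugate. Then $\psi$ is differentiable if and only if $\psi^*$ is strictly convex. It is strongly convex if and only if $\psi^*$ has a Lipschitz gradient.

**Lemma 2.7** [2] No algorithm decides, given rational orthogonal matrices $O_1,\dots,O_m$, a rational unit vector $v$ and a rational orthogonal projection $\Pi$, whether $\Pi O_{i_k}\cdots O_{i_1}v=0$ for some $k\ge1$ and some $i_1,\dots,i_k$.

## 3. Main Results

Through Theorem 3.4 we assume the following conditions:

- **(H1)** $E$ is 2-uniformly convex and 2-uniformly smooth.
- **(H2)** $\mathcal A$ is a nonempty finite set of compact operators on $E$, and $\limsup M_n\le1$.

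Put $M=\sup_nM_n$. Let $\mathcal L$ be the set of norm limits of products whose lengths tend to infinity; this is the limit semigroup of Wirth [16]. By (H2),
$$\|g\|\le1\quad\text{and}\quad wgw'\in\mathcal L\qquad\text{for }g\in\mathcal L\text{ and all products }w,w'.\tag{4}$$
Empty products are allowed here. The set of all products is relatively norm compact, since the Arzelà–Ascoli theorem gives this for $\{AXA':\|X\|\le M\}$ when $A$ and $A'$ are compact.

Call a product $w$ *$\delta$-split* if there are projections $P,Q\in\mathcal L$ with
$$wP=Qw,\qquad\|w(I-P)\|\le\delta.\tag{5}$$
Let $S$ be the shift on $\mathcal A^{\mathbb N}$, and write $U_n(\omega)=\omega_n\cdots\omega_1$. The first lemma is a form of the splitting of bounded cocycles used by Morris [10].

**Lemma 3.1**

(i) Every nonempty closed $S$-invariant set $X\subset\mathcal A^{\mathbb N}$ contains a point $\omega=\lim_{n\to\mathfrak p}S^n\omega$. For such a point, the operators $P_k=\lim_{n\to\mathfrak p}U_n(S^k\omega)$ are projections in $\mathcal L$, and
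$$U_k(\omega)P_0=P_kU_k(\omega),\qquad\lim_{k\to\mathfrak p}U_k(\omega)(I-P_0)=0 .$$

(ii) For each $\delta>0$ there is $L$ such that every string of $L$ members of $\mathcal A$ contains a nonempty block of consecutive factors whose product is $\delta$-split.

**Proof.** (i) Take $\omega'\in X$ and put $\omega=\lim_{n\to\mathfrak p}S^n\omega'$. Lemma 2.5 gives $\lim_{n\to\mathfrak p}S^n\omega=\omega$. Letting $n\to\mathfrak p$ in
$$U_{k+n}(\omega)=U_n(S^k\omega)U_k(\omega)=U_k(S^n\omega)U_n(\omega),$$
we get
$$\lim_{n\to\mathfrak p}U_{k+n}(\omega)=P_kU_k(\omega)=U_k(\omega)P_0.$$
Now $k\to\mathfrak p$ gives $P_0=P_0^2$, and hence the stated limit. The same argument applies to $S^k\omega$, so $P_k^2=P_k$.

(ii) Otherwise, by compactness, the sequences having no $\delta$-split block form a nonempty closed invariant set. This contradicts (i). ■

**Lemma 3.2** Suppose (5) holds with $\delta\le1/(4\kappa)$. For $x\in E$ and $\xi\in E^*$ put $D=\max\{\|Jx-w^*\xi\|,\|Jwx-\xi\|\}$. Then
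$$\|(I-P)x\|\le8\kappa D,\qquad\|(I-Q)wx\|+\|(I-P^*)w^*\xi\|\le8\kappa\delta D .$$

**Proof.** Put $a=\|(I-P)x\|$ and $b=\|(I-Q^*)\xi\|$. By (5),
$$\|(I-Q)wx\|\le\delta a,\qquad\|(I-P^*)w^*\xi\|\le\delta b .$$
Lemmas 2.3 and 2.4 give
$$a\le2\|x-J^{-1}P^*w^*\xi\|\le2\kappa(D+\delta b),$$
$$b\le2\|\xi-JQwx\|\le2\kappa(D+\delta a).$$
Adding these inequalities yields $a+b\le8\kappa D$, which proves both assertions. ■

Now fix $A_1,\dots,A_n\in\mathcal A$ and unit vectors $x_0\in E$, $\xi_n\in E^*$. Define
$$x_i=A_ix_{i-1},\qquad\xi_{i-1}=A_i^*\xi_i,\qquad d_i=\|Jx_i-\xi_i\|.$$
The pairing $\langle x_i,\xi_i\rangle$ does not depend on $i$. Suppose that it equals $1+e$ with $e\ge0$. The constant in the following estimate is independent of $j-i$, which is what allows us to iterate it.

**Lemma 3.3** There is $C_0=C_0(\kappa,M)\ge1$ with the following property. If $i\le j$, if $P,Q\in\mathcal L$ are projections, and if
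$$r=\|(I-P)x_i\|+\|(I-Q^*)\xi_j\|,$$
then $\sqrt e\le C_0r$ and $d_l\le C_0r$ for $i\le l\le j$.

**Proof.** Put $y=(I-P)x_i$ and $\eta=(I-Q^*)\xi_j$. For $i\le l\le j$ let
$$z_l=A_l\cdots A_{i+1}Px_i,\qquad\zeta_l=(A_j\cdots A_{l+1})^*Q^*\xi_j .$$
By (4), $z_l=gx_0$ and $\zeta_l=(g')^*\xi_n$ for some $g,g'\in\mathcal L$, so both have norm at most $1$. Their pairing is therefore a constant $1-h$ with $h\ge0$, and Lemma 2.3 gives
$$\|Jz_l-\zeta_l\|\le\kappa\sqrt{2h}.$$
By Lemma 2.4, $\langle y,Jz_i\rangle=\langle J^{-1}\zeta_j,\eta\rangle=0$. Expanding $\langle x_j,\xi_j\rangle$, we obtain
$$\begin{aligned}e+h&=\langle y,\zeta_i-Jz_i\rangle+\langle z_j-J^{-1}\zeta_j,\eta\rangle+\langle A_j\cdots A_{i+1}y,\eta\rangle\\&\le\kappa^2r\sqrt{2h}+Mr^2\le\tfrac h2+(\kappa^4+M)r^2 .\end{aligned}$$
Thus $e+h/2\le(\kappa^4+M)r^2$. Finally, $d_l\le\kappa Mr+\kappa\sqrt{2h}$. ■

**Theorem 3.4** Under (H1) and (H2) there are $C>0$ and $\theta\in(0,1)$ such that $M_n\le1+C\theta^n$ for all $n$.

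**Proof.** Let $\delta=1/(32\kappa C_0)$, and take $L$ from Lemma 3.1(ii). For trajectories as above, with $n\ge2L$, put
$$D_k=\max\{d_l:kL\le l\le n-kL\}.$$
Then $D_0\le2M$.

Suppose $2(k+1)L\le n$. There is a $\delta$-split block between the times $kL$ and $(k+1)L$; let $i$ be its terminal time. There is another between $n-(k+1)L$ and $n-kL$; let $j$ be its initial time. Lemma 3.2 provides projections $P,Q\in\mathcal L$ with
$$\|(I-P)x_i\|+\|(I-Q^*)\xi_j\|\le16\kappa\delta D_k=\frac{D_k}{2C_0}.$$
By Lemma 3.3, $D_{k+1}\le D_k/2$ and $\sqrt e\le D_k/2$.

It follows that $e\le4M^2\,4^{-\lfloor n/(2L)\rfloor}$. Taking the supremum over the products and over $x_0,\xi_n$ completes the proof. ■

**Remark 1** For one matrix $A$, condition (H1) is unnecessary. The spectral projection $P$ for the unimodular eigenvalues lies in $\mathcal L$, so $\|A^n\|\le1+\|A^n(I-P)\|\le1+C\theta^n$.

Compactness cannot be omitted. Given $\varepsilon_j\downarrow0$, take the Hilbert sum of the nilpotent shifts on $\mathbb R^{j+1}$ with weights $1+\varepsilon_j,1,\dots,1$. Its $n$-th power has norm $1+\varepsilon_n$.

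We next show that neither half of (H1) can be weakened to uniform convexity or uniform smoothness. The construction has periodic trajectories exactly when a rotation angle matches a decay factor. Near matches then produce very long products of norm greater than $1$. Rotations are used to obtain unusual growth in [11, 12], and the choice of the angle by category follows [11].

**Construction**

*Step 0.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|t|$ denote the distance from $t\in\mathbb T$ to $0$. Put
$$u(t)=\sin^2(t/2),\qquad v(\lambda)=(1,\lambda,\lambda^2),\qquad\Lambda=\{0,1,\tfrac12,\tfrac14,\dots\},$$
$$Y=\{\rho v(\lambda):\rho,\lambda\in[0,1]\},\qquad\Sigma=\mathbb T^2\times Y^2 .$$
Write points of $\Sigma$ as $\sigma=(t,s,y,z)$, with $y=(y_0,y_1,y_2)$ and $z=(z_0,z_1,z_2)$.

*Step 1.* Let $\mathcal F$ be the span of the functions $f_1(t)f_2(s)f_3(y)f_4(z)$ on $\Sigma$. Here $f_1$ and $f_2$ are real trigonometric polynomials of degrees at most $7$ and $1$, and $f_3,f_4$ are affine. Put $E=\mathcal F^*$. It has dimension $15\cdot3\cdot4\cdot4=720$ and is spanned by the evaluations $\delta_\sigma$.

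*Step 2.* Define
$$W(t,s,z)=1-\tfrac12\big[u(t-s)+u(t)\big(u(t)^2z_0-2u(t)z_1+z_2\big)\big].$$
For $z=\rho v(\lambda)$ the bracket equals $u(t-s)+\rho u(t)(u(t)-\lambda)^2$. Hence $0\le W\le1$.

*Step 3.* For $\beta\in\mathbb T$ and $\lambda\in\Lambda$ define
$$R_{\beta,\lambda}\delta_{(t,s,y,z)}=\delta_{(t+\beta,\,s,\,(y_0,\lambda y_1,\lambda^2y_2),\,z)},$$
$$B\delta_{(t,s,y,z)}=W(t,s,z)\,\delta_{(0,\,t,\,u(t)^3v(1),\,y)}.$$
These are well-defined linear operators, because the corresponding weighted composition operators preserve $\mathcal F$. For $B$, the resulting degree in $t$ is at most $3+1+3$. Give $\mathcal F$ the Euclidean norm $|\cdot|$ in which its standard product basis is orthonormal, and give $E$ the dual Euclidean norm. Each $R_{\beta,\lambda}$ is then a contraction.

*Step 4.* A *chain* is an operator
$$g=R_{t_{r+1},\lambda_{r+1}}BR_{t_r,\lambda_r}\cdots BR_{t_1,\lambda_1},\qquad r\ge0 .$$
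Let $\mathcal G_1$ consist of the chains with $r\ge1$ and some $\lambda_j=0$. Let $\mathcal G$ consist of $\mathcal G_1$ and all the $R_{\beta,\lambda}$. Since $R_{\beta,\lambda}R_{\beta',\lambda'}=R_{\beta+\beta',\lambda\lambda'}$, the set $\mathcal G$ is a semigroup with identity, and $\mathcal G_1$ is an ideal in it.

A chain sends $\delta_\sigma$ to $W_1\cdots W_r\,\delta_{\sigma'}$, where $W_i\in[0,1]$ is the weight at the $i$-th application of $B$. In particular, chains are uniformly bounded. Put $s_0=s$, $s_1=t+t_1$, $s_i=t_i$ for $i\ge2$, and $u_i=u(s_i)$. Then
$$2(1-W_i)\ge u(s_i-s_{i-1})\qquad(i\ge1),\tag{6}$$
$$2(1-W_i)=u(s_i-s_{i-1})+u_{i-2}^3u_i(u_i-\lambda_{i-1})^2\qquad(i\ge3),\tag{7}$$
$$\sigma'=\big(t_{r+1},\,s_r,\,u_r^3v(\lambda_{r+1}),\,u_{r-1}^3v(\lambda_r)\big)\qquad(r\ge2).\tag{8}$$

**Lemma 3.5** Let $c=10^{-5}$. If $\lambda_j=0$ for some $2\le j\le r-1$, then
$$W_j\cdots W_r\le1-c\max_{j\le i\le r}u_i^6 .$$

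**Proof.** Put $\varepsilon=1-W_j\cdots W_r$ and $\mu=\max_{j\le i\le r}u_i$. We may assume $\mu>0$. Choose $h\in\Lambda$ with $h\le\mu<2h$, and suppose that $\varepsilon\le10^{-3}h^6$. Since $|u(t)-u(s)|\le\sqrt{u(t-s)}$, inequality (6) gives
$$|u_i-u_{i-1}|\le\sqrt{2\varepsilon}\le h/20\qquad(j\le i\le r).$$

If $u_{j+1}\ge h/2$, then $u_{j-1}\ge2h/5$, and (7) gives $2\varepsilon\ge h^6/125$, which is impossible. So $u_{j+1}<h/2$ and $u_j<h$.

There is therefore a first $i>j+1$ with $u_i\ge0.7h$. For this index, $u_i\le0.75h$, $u_{i-2}\ge0.6h$ and $\operatorname{dist}(u_i,\Lambda)\ge0.2h$. Now (7) gives $2\varepsilon>0.006h^6$, again impossible. Hence $\varepsilon>10^{-3}h^6\ge c\mu^6$. ■

For each integer $a\ge2$ choose $b_a\in\mathbb T$ with $u(b_a)=2^{-a}$, and put
$$X_a=\delta_{(0,\,b_a,\,2^{-3a}v(1),\,2^{-3a}v(2^{-a}))},\qquad X_a'=R_{0,1/2}X_a .$$
Direct substitution gives
$$BR_{b_a,2^{-a}}X_a=X_a.\tag{9}$$

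**Lemma 3.6** There is a 2-uniformly convex and uniformly smooth norm on $E$ in which every member of $\mathcal G$ is a contraction and $\|X_a'\|<\|X_a\|$ for all $a\ge2$.

**Proof.** *We first identify the long products in $\mathcal G_1$.* Let
$$K=\big\{m\delta_{(t,s,y,z)}:0\le m\le1-c\max\{u(s)^6,y_0^2,z_0^2\}\big\}.$$
For $\pi=(t_1,t_2,t_3,\lambda_1,\lambda_2)$ let $F_\pi(\sigma)=W_1W_2W_3$. This function lies in $\mathcal F$, being the image of the constant $1$ under the adjoint of a chain.

A product $g$ of six members of $\mathcal G_1$ is a chain with $\lambda_j=0$ for some $4\le j\le r-1$. Its weights $W_4,\dots,W_r$ and its final state do not depend on $\sigma$. By (8) and Lemma 3.5,
$$g=\langle\,\cdot\,,F_\pi\rangle\,x\quad\text{for some }\pi\text{ and some }x\in K.\tag{10}$$

*Next we construct two auxiliary norms.* For each $\pi$ and each $x=m\delta_{(t,s,y,z)}\in K$, regarded together with its parameters, put
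$$x_\pi=\delta_{(t_2-t_1,\,t_2,\,0,\,0)},\qquad F^x=F_{(-t,0,0,\lambda_1,\lambda_2)} .$$
The function $F^x$ does not depend on $\lambda_1,\lambda_2$, because $W(0,s,z)$ does not depend on $z$.

Let $\Delta=1-\langle x,F_\pi\rangle\in[0,1]$. Each of $m,W_1,W_2,W_3$ is at least $1-\Delta$. Hence $|s|=O(\Delta^{1/12})$ and, using (6),
$$1-m,\quad y_0,\quad z_0,\quad|t+t_1-s|,\quad|t_2-t-t_1|,\quad|t_3-t_2|$$
are all $O(\Delta^{1/2})$. Since $\delta_\sigma$ and $F_\pi$ are Lipschitz in their parameters, we obtain, uniformly,
$$|x-\langle x,F_\pi\rangle x_\pi|^2=O(\Delta),\qquad|F_\pi-\langle x,F_\pi\rangle F^x|^{12}=O(\Delta).\tag{11}$$
For a small $\gamma>0$ define norms on $E$ and $\mathcal F$ by
$$N(p)^2=\max_\pi\big(\langle p,F_\pi\rangle^2+\gamma|p-\langle p,F_\pi\rangle x_\pi|^2\big),$$
$$N'(F)^{12}=\max_{x\in K}\big(\langle x,F\rangle^{12}+\gamma|F-\langle x,F\rangle F^x|^{12}\big).$$
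The function $N^2$ is a maximum of uniformly positive definite quadratic forms, so it is strongly convex. The norm $N'$ is a maximum of a compact family of strictly convex norms, so it is strictly convex.

By (11), if $\gamma$ is small enough then $N\le1$ on $K$ and $N'(F_\pi)\le1$ for all $\pi$. The operators (10) are therefore $N$-contractions, and their adjoints are $N'$-contractions.

The same holds for $R=R_{\beta,\lambda}$. Indeed, replace $(t_1,\lambda_1)$ in $\pi$ by $(t_1+\beta,\lambda\lambda_1)$ to obtain $\pi'$. Then
$$R^*F_\pi=F_{\pi'},\qquad Rx_{\pi'}=x_\pi,\qquad RK\subset K,\qquad R^*F^{Rx}=F^x,$$
and the claim follows because $R$ is a Euclidean contraction.

*We now average, in the manner of Asplund [1].* Let $\mathcal C$ be the cone of squares of norms on $E$ for which $\mathcal G$ consists of contractions. Let $\mathcal C^*$ be the corresponding cone on $\mathcal F$ for the adjoints. Fenchel conjugation exchanges these cones. With $\mathcal G_1^0=\{I\}$, put
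$$\psi_0(p)=\sum_{k=0}^5\sup_{g\in\mathcal G_1^k}N(gp)^2,\qquad\chi(F)=\sum_{k=0}^5\sup_{g\in\mathcal G_1^k}N'(g^*F)^2 .$$
Applying a member of $\mathcal G_1$ bounds each term by the next, and the term with $k=6$ is at most the term with $k=0$. Applying $R_{\beta,\lambda}$ increases no term. Thus $\psi_0\in\mathcal C$ is strongly convex and $\chi\in\mathcal C^*$ is strictly convex. Define
$$\psi_1=\Big(\sum_{k\ge1}2^{-k}\big(\chi^*+\psi_0/k\big)^*\Big)^*\in\mathcal C .$$
The function $(\chi^*+\psi_0/k)^*$ has an $O(k)$-Lipschitz gradient, so the series has a Lipschitz gradient. If the series were affine on a segment, each of these functions would be affine there, and so would their limit $\chi$. Hence the series is strictly convex. By Lemma 2.6, $\psi_1$ is strongly convex and differentiable.

*Finally we separate $X_a$ from $X_a'$.* Put $\Phi=1+cy_1z_1\in\mathcal F$ and
$$\nu(p)=\sup_{g\in\mathcal G}|\langle gp,\Phi\rangle|.$$
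No member of $\mathcal G$ increases this seminorm.

Let $p\in\{X_a,X_a'\}$ and $g\in\mathcal G_1$. By (9), $gp$ is the image of $X_a$ under a chain with $r\ge2$ and with $\lambda_j=0$ for some $j\ge2$. If $j\ge r$, then $y_1z_1=0$ at the final state. Otherwise $y_1z_1\le u_r^3u_{r-1}^3$ there, and Lemma 3.5 applies. In both cases $0\le\langle gp,\Phi\rangle\le1$. Since the maps $R_{\beta,\lambda}$ do not increase $y_1z_1$, we conclude that
$$\nu(X_a)=1+c2^{-7a}>1+c2^{-7a-1}=\nu(X_a').$$

The functions $\big((\nu^2+\varepsilon\psi_0)^*+\varepsilon'\chi\big)^*$ are differentiable members of $\mathcal C$. They tend to $\nu^2$ as $\varepsilon'\to0$ and then $\varepsilon\to0$. Rescaling a suitable one gives a differentiable $\varphi_a\in\mathcal C$ with
$$\varphi_a(X_a')<\varphi_a(X_a),\qquad\varphi_a\le2^{-a}|\cdot|^2 .$$
Put $\|\cdot\|^2=\psi_1+\sum_{a\ge2}\varphi_a$. This member of $\mathcal C$ is strongly convex. It is differentiable because the series of gradients converges locally uniformly. In finite dimensions, the norm is therefore 2-uniformly convex and uniformly smooth. No member of $\mathcal C$ is larger at $X_a'$ than at $X_a$, so the strict inequalities survive the summation. ■

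**Theorem 3.7** There is a 2-uniformly convex and uniformly smooth norm on $\mathbb R^{720}$ with the following property. For every positive sequence $\varepsilon_n\to0$ there is a pair $\mathcal A$ of real matrices such that:

1. $T_{\mathcal A}$ is closed and quasi-$\phi$-asymptotically nonexpansive, with $F(T_{\mathcal A})=\{0\}$;
2. every sequence $\{k_n\}$ satisfying (3) has $k_n>\varepsilon_n$ on a set of upper density one.

The dual norm, which is uniformly convex and 2-uniformly smooth, has the same property.

**Proof.** Use the norm of Lemma 3.6. For $\alpha\in\mathbb T$ put $A=R_{\alpha,1/2}$ and $\mathcal A=\{-A,BA\}$. The sign does not affect $M_n=M_n(\alpha)$, and we ignore it when estimating norms. Call $\alpha$ *regular* if $u(a\alpha)\notin\Lambda$ for all integers $a\ge1$. Only countably many angles are not regular.

We first prove (1) for regular $\alpha$. A product of length $n$ has the form
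$$A^{a_{r+1}}BA^{a_r}\cdots BA^{a_1},\qquad a_1,\dots,a_r\ge1,\qquad\sum_ia_i=n .$$
Fix $L$. If some $a_i\ge L$, replace $A^{a_i}$ by $R_{a_i\alpha,0}$. The result lies in $\mathcal G$. Since chains are uniformly bounded, the original product has norm at most $1+C2^{-L}$, with $C$ independent of $L$.

If all $a_i<L$, then $r+1>n/L$. By regularity and (7), there is $c_L\in(0,1)$ with $W_i\le1-c_L$ for all $i\ge4$. The norm is then at most $C(1-c_L)^{n/L-4}$. Letting $n\to\infty$ and then $L\to\infty$, we get $\limsup M_n\le1$.

The second estimate also shows that $(BA)^n\to0$. The unimodular eigenvalues of $A$ are $e^{ik\alpha}$ with $|k|\le7$, and regularity excludes the value $-1$. Hence $F(T_{\mathcal A})=\{0\}$, and Lemma 2.2 gives (1).

We now choose $\alpha$. Suppose for the moment that $a\alpha=b_a$ in $\mathbb T$. By (9), the points $A^jX_a$, $0\le j<a$, form a periodic trajectory of $\{A,BA\}$. For $1\le j<a$,
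$$\|A^jX_a\|=\|R_{j\alpha,2^{1-j}}X_a'\|\le\|X_a'\|.$$
If $a$ does not divide $n$, some product of length $n$ sends one of these points to $X_a$. Consequently
$$M_n(\alpha)\ge\|X_a\|/\|X_a'\|>1\qquad(a\nmid n).\tag{12}$$

Let $O_l$ be the set of $\alpha$ for which there is $m\ge l$ with
$$\#\{1\le n\le m:M_n(\alpha)>1+\varepsilon_n\}>(1-1/l)m .$$
The norm does not depend on $\alpha$, so $O_l$ is open. By (12) it contains every solution of $a\alpha=b_a$ with $a>l$, so it is dense. Baire's theorem provides a regular $\alpha\in\bigcap_lO_l$, and Lemma 2.2 gives (2).

For the dual norm, take the transposed matrices. ■

Although the Euclidean norm forces a geometric rate, the hypothesis of Theorem 3.4 cannot be tested algorithmically.

**Theorem 3.8** No algorithm decides, given a finite set $\mathcal A$ of rational square matrices of the same size, whether $T_{\mathcal A}$ is quasi-$\phi$-asymptotically nonexpansive for the Euclidean norm.

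**Proof.** Take an instance of Lemma 2.7 in $\mathbb R^d$. We may assume that no $O_i$ has eigenvalue $1$. To arrange this, replace $O_i,v,\Pi$ by $O_i\otimes\varrho$, $v\otimes e_1$, $\Pi\otimes I$, where $\varrho$ is a rational plane rotation avoiding finitely many exceptions.

Let $q\ge2$ be a common denominator of the data, and put $\vartheta=q^{-3}$. Every nonzero vector $\Pi O_{i_k}\cdots O_{i_1}v$ with $k\ge1$ has norm at least $\vartheta^k$.

Let $H=\mathbb R^d\oplus\mathbb R$. On $\mathbb R\oplus H\oplus H$, let $\mathcal A$ consist of the operators
$$C_i(r,h,h')=(0,r(O_iv,\vartheta),0),\qquad A_i(r,h,h')=(0,(O_i\oplus\vartheta)h,0),$$
$$G(r,h,h')=(0,0,((I-\Pi)\oplus1)h),\qquad Z(r,h,h')=(0,0,-h').$$
None has eigenvalue $1$, and all except the $C_i$ are contractions. A nonzero product involving some $C_i$ has the form $w=A_{i_k}\cdots A_{i_2}C_{i_1}$ or $Z^lGw$, with $l\ge0$ arbitrary. The squared norms of these products are, respectively,
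$$1+\vartheta^{2k}\qquad\text{and}\qquad1-\|\Pi O_{i_k}\cdots O_{i_1}v\|^2+\vartheta^{2k}.$$
Thus $\limsup M_n\le1$ exactly when none of the vectors $\Pi O_{i_k}\cdots O_{i_1}v$ vanishes. Lemmas 2.2 and 2.7 finish the proof. ■

## 4. Application

Combining Lemma 2.2 with Theorem 3.4 gives the positive part of the answer to our question.

**Corollary 4.1** Let $\mathcal A$ be a finite set of compact operators such that $T_{\mathcal A}$ is quasi-$\phi$-asymptotically nonexpansive. Suppose either that $E$ is a Hilbert space, or that (H1) holds and $F(T_{\mathcal A})=\{0\}$. Then (3) holds with $k_n=C\theta^n$ for some $C>0$ and $\theta\in(0,1)$.

For such mappings, the tolerance $\tau_n$ in (1) can be made to decay geometrically whenever $\Omega$ and $\{x_n\}$ are bounded. The same lemmas also apply to the joint spectral radius.

**Theorem 4.2** Under (H1) and (H2), either $M_n\to0$ geometrically, or some nonempty product of members of $\mathcal A$ has spectral radius $1$.

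**Proof.** If some $M_n<1$, submultiplicativity gives the first alternative. Otherwise there are products of every length with norm at least $1$, and each block of such a product has norm at least $M^{-2}$. The sequences all of whose blocks have norm at least $M^{-2}$ thus form a nonempty closed invariant set. Take $\omega$ and $P_k$ from Lemma 3.1(i) for this set. Then $P_0\ne0$.

Let $x\in\operatorname{ran}P_k$ and $w=U_l(S^k\omega)$. We have $P_k=gw$ for some $g\in\mathcal L$, so
$$\|x\|\le\|wx\|=\|wP_kx\|\le\|x\|.$$
The functional $\xi=g^*Jx$ satisfies $w^*\xi=Jx$ by Lemma 2.4, and $\|\xi\|\le\|x\|$. Hence $\xi=Jwx$, and
$$\|wx\|=\|x\|,\qquad w^*Jwx=Jx.\tag{13}$$

Choose $l$ so that $U_l(\omega)$ satisfies (5) with $P=P_0$, $Q=P_l$ and $\delta=1/(4\kappa)$. Then choose $k\ge1$ so that $S^k\omega$ and $\omega$ have the same first $l$ entries. For $x\in\operatorname{ran}P_k$, (13) lets us apply Lemma 3.2 with $D=0$, which gives $x=P_0x$.

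Therefore $U_k(\omega)$ maps $\operatorname{ran}P_0$ into $\operatorname{ran}P_k\subset\operatorname{ran}P_0$, and it does so isometrically by (13). Since $U_k(\omega)$ is power bounded, its spectral radius is $1$. ■

**Remark 2** Our results relate to earlier work as follows.

1. For the mappings (2) in Euclidean space, the condition $k_n\to0$ of [7] and the summability condition of [14] define the same class. In the spaces of [7, Corollary 4.3] they do not, already in finite dimensions with two branches: take $\varepsilon_n=1/\log(n+1)$ in Theorem 3.7.

2. For a finite set of contractive matrices with joint spectral radius $1$, a product of spectral radius $1$ was obtained by Gurvits [6] for polytope norms and by Lagarias and Wang [9] for piecewise analytic norms. The finiteness conjecture fails in general [4]. Theorem 4.2 covers every norm satisfying (H1), needs no analyticity, and assumes contractivity only asymptotically.

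3. The angle in Theorem 3.7 is generic, and we make no claim of slow decay for rational matrices. The rate question for the $\ell_p^d$ norms with $p\ne2$ is not settled here.
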